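# Bidding optimally when reserve prices are tuned to the competition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a bidder who commits to a strategy in a lazy second price auction, after which the seller chooses the personalized reserve price that maximizes her revenue. Nedelec, El Karoui and Perchet (2019) proved that thresholding the virtual value is a locally optimal way to extend a strategy below its reserve, and a globally optimal one against uniform competition. We prove global optimality against every competition, and we replace their hypothesis by a necessary and sufficient condition. Through a duality argument, we then find the best of all strategies, for every value distribution with finite mean and every atomless competition. It can beat thresholding by an arbitrarily large factor. Finally, we obtain equilibria in which all bidders are strategic and all deviations are allowed.

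## 1 Introduction

Advertising exchanges meet the same buyers again and again, and they use past bids to set personalized reserve prices. A buyer who knows this chooses both the auctions she wins today and the reserve she will face tomorrow. Truthful bidding is then no longer optimal.

The best known alternative is *thresholding*. The buyer raises her low bids until the seller gains nothing by rejecting them. Our objective is to determine exactly when this strategy is optimal, and to find what should replace it when it is not.

### 1.1 Framework

We work in the steady-state model of Nedelec et al. (2019). The bidder commits to a strategy. The seller observes the distribution of her bids and the distribution $G$ of the highest competing bid, and sets the reserve that maximizes expected revenue.

For a regular bid distribution, this reserve is the monopoly price, whatever $G$ may be. A strategic bidder need not produce a regular distribution, and the optimal reserve then depends on $G$. We let the seller maximize her actual revenue, which is the behavior expressed by the constraints of Theorem 1 of Nedelec et al. (2019).

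That theorem concerns strategies that extend truthful bidding below a reserve $r$. Assuming differentiability and a non-positive virtual value on $[0,r]$, it shows that thresholding is locally optimal among them. It gives global optimality when $G$ is uniform.

### 1.2 Contributions

We first show that thresholding is globally optimal among these extensions for every $G$, even when they may be discontinuous, non-monotone or randomized. We give the exact condition for optimality. When it fails, thresholding is not even locally optimal (Theorem 1).

We then remove all restrictions on the strategy and all regularity assumptions on values. A system of two differential equations gives a best response, and a dual formula gives its utility (Theorem 2). The solution combines thresholding with proportional overbidding. A single threshold is optimal for unimodal revenue curves (Corollary 1), but secures no constant fraction of the optimum in general (Proposition 1).

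Finally, we let all bidders be strategic. For i.i.d. atomless values, there is exactly one symmetric equilibrium with atomless bids. We give it in closed form, and it has the allocation and revenue of the auction without reserves (Theorem 3). Equilibria also exist for asymmetric bidders with bounded positive densities on a common interval (Theorem 4).

### 1.3 Related work

Reserve optimization goes back to Myerson (1981). Paes Leme et al. (2016) study how to compute lazy and eager personalized reserves from bids.

Thresholded strategies are due to Tang and Zeng (2016) and Nedelec et al. (2018). Tang and Zeng consider regular values and an eager auction with monopoly reserves. When bid distributions must be regular, they show that thresholding is a best response and that the symmetric equilibrium yields the revenue of the auction without reserves. When bid distributions are unrestricted, their best response has a different form, and they prove that no symmetric equilibrium exists for atomless values whose support starts at zero (their Theorems 6.4–6.8). Corollary 1 and Theorem 3 show that both of these last conclusions change in our model.

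For lazy auctions with monopoly reserves, Nedelec et al. (2018) find the best threshold and the symmetric equilibrium within the class of thresholded strategies; see also Nedelec et al. (2022). Calauzènes et al. (2019) add an exploration stage and find the best quasi-regular response for quasi-regular values.

Our upper bound rests on Chebyshev's integral inequality for functions that are monotone in mean (Biernacki, 1951); see Otachel (2009) for the link with self-dual cones. The other tools are standard convex analysis and the Schauder–Tychonoff theorem.

## 2 The bidder's problem and its dual

### 2.1 Notation and setting

The bidder's value $X\ge0$ has cdf $F$ and mean $\mu\in(0,\infty)$. Its revenue curve is $\Gamma(x)=x(1-F(x))$. The highest competing bid $Y\geq0$ has cdf $G$. We write
$$X=v(Q),\qquad Y=y(\xi),$$
where $Q,\xi$ are independent and uniform on $(0,1)$, $v$ is non-increasing and $y$ is non-decreasing. We set $v=0$ on $(1,\infty)$. Note that $sv(s)\le\mu$ for all $s>0$.

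A *strategy* is any random bid $B\ge 0$ such that $(Q,B)$ is independent of $\xi$. Under reserve $t$, the bidder wins if $B\ge\max(Y,t)$ and then pays $\max(Y,t)$. Her expected payment is denoted $\Pi_B(t)$, and her utility is
$$U(B,t)=\mathbb E[X\mathbf 1_{\rm win}]-\Pi_B(t).$$

In a lazy auction, one bidder's reserve does not affect what the others pay. We therefore call $(B,\rho)$ *admissible* if $\Pi_B(\rho)=\max_t\Pi_B(t)<\infty$. Let $U^*$ be the supremum of $U$ over admissible pairs. A *best response* is an admissible pair attaining it. This corresponds to a welfare benevolent seller, who picks the lowest of her optimal reserves, as in Nedelec et al. (2019).

For a function $a$ on $(0,1)$, we denote its running mean by $\bar a(u)=\frac1u\int_0^u a$. Lebesgue integrals without limits are over $(0,1)$.

### 2.2 The spending curve

Given $(B,\rho)$ with $\Pi_B(\rho)<\infty$, let $p=\max(y,\rho)$ and define the *spending curve*
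$$R(u)=p(u)\,\mathbb P(B\ge p(u)).$$
It is the expected payment given $\xi=u$. Hence
$$\int R=\Pi_B(\rho),\qquad y(u)\,\mathbb P({\rm win}\mid\xi=u)\le R(u).\tag{1}$$
The seller's optimality is a linear constraint on $R$.

**Lemma 1.**

(a) *If $\Pi_B(p(u))\le\Pi_B(\rho)$ for all $u$, and in particular if $(B,\rho)$ is admissible, then $R$ is bounded and $R\le\bar R$.*

(b) *Suppose that $B\ge\rho$ a.s. or $Y\ge\rho$ a.s. If $t\,\mathbb P(B\ge t)\le\bar R(G(t))$ whenever $t>\rho$ and $G(t)>0$, then $(B,\rho)$ is admissible.*

*Proof.* (a) The reserve $p(u)$ sets the price to $p(u)$ when $\xi\le u$ and leaves it unchanged otherwise. So $\Pi_B(p(u))=uR(u)+\int_u^1R$, which gives $R\le\bar R$. Since $u\bar R'=R-\bar R$, the mean $\bar R$ is non-increasing. As $R\le p(1/2)$ on $(0,1/2]$, we get $R\le\bar R\le p(1/2)$ everywhere.

(b) A reserve below $\rho$ creates no sale and raises no price. For $t>\rho$,
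$$\Pi_B(t)=G(t)\,t\,\mathbb P(B\ge t)+\int_{G(t)}^1R\le\int R.\qquad\square$$

### 2.3 An upper bound on the utility

We use the following classical identity.

**Lemma 2.** *For bounded measurable $R,w$ and $u\in(0,1]$,*
$$\int_0^uRw=u\bar R(u)\bar w(u)-\int_0^u(\bar R-R)(w-\bar w).$$

*Proof.* Both sides vanish as $u\to0$. Their derivatives agree a.e., because $(u\bar R\bar w)'=R\bar w+\bar Rw-\bar R\bar w$. $\square$

**Lemma 3.** *Let $(B,\rho)$ be as in Lemma 1(a). Let $w\ge0$ be bounded with $w\ge\bar w$ a.e., and put $Z=Yw(\xi)$. Then*
$$\mathbb E[X\mathbf 1_{\rm win}]\le\mathbb E(X-Z)_++\Pi_B(\rho)\int w.$$
*Equality holds if and only if the following three conditions hold.*

- **(E1)** *Almost surely, the bidder wins when $X>Z$ and loses when $X<Z$.*
- **(E2)** *$y(u)\mathbb P({\rm win}\mid\xi=u)=R(u)$ for a.e. $u$ with $w(u)>0$.*
- **(E3)** *$(\bar R-R)(w-\bar w)=0$ a.e.*

*Proof.* We have $\mathbb E[(X-Z)\mathbf 1_{\rm win}]\le\mathbb E(X-Z)_+$. By (1), $\mathbb E[Z\mathbf 1_{\rm win}]\le\int Rw$. By Lemmas 1 and 2, $\int Rw\le\int R\int w$. Conditions (E1)–(E3) are the equality cases of these three inequalities. $\square$

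Let $\mathcal W$ be the set of bounded $w\ge0$ with $w\ge\bar w$ a.e. and $\int w=1$. Lemma 3 gives
$$U^*\le\mathbb E\big(X-Yw(\xi)\big)_+\qquad\text{for all }w\in\mathcal W.\tag{2}$$
The right side is the utility of truthful bidding, with no reserve, against the distorted competition $Yw(\xi)$. Any admissible pair that satisfies (E1)–(E3) for some $w\in\mathcal W$ is therefore a best response.

## 3 Theory of the optimal strategies

### 3.1 Thresholding among continuation strategies

Fix $r>0$, and suppose that $F$ is continuous on $[0,r]$ with $0=F(0)<F(r)<1$. A *continuation strategy* is a pair $(B,\rho)$ such that, almost surely, $B=X$ on $\{X\ge r\}$ and $\rho\le B<r$ on $\{X<r\}$, and
$$\Pi_B(t)\le\Pi_B(\rho)=\Pi_B(r)\qquad(\rho\le t\le r).$$
For $B=\beta(X)$ with $\beta$ increasing and differentiable, $\beta(r)=r$ and $\rho=\beta(0)$, Myerson's payment formula turns these conditions into the constraints of Nedelec et al. (2019, Section 3.1).

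Put $C=\Gamma(r)$. *Thresholding at $r$* is the strategy
$$\beta_r(x)=\frac{C}{1-F(x)}\quad(x\le r),\qquad\beta_r(x)=x\quad(x>r).$$
With reserve $C$ it is a continuation strategy, since $t\,\mathbb P(\beta_r(X)\ge t)=C$ on $[C,r]$. For $t\in[0,r]$ define
$$\theta(t)=\min\{x\geq 0:\beta_r(x)\ge t\},\qquad\varphi_r(t)=\Gamma(\theta(t))/C.$$
The condition that decides optimality is
$$\int_{[0,t]}\big(\varphi_r(s)-\varphi_r(t)\big)\,dG(s)\le0\qquad\text{for $G$-a.e. }t\in[0,r).\tag{3}$$

**Theorem 1.** *Let $G$ be arbitrary.*

(i) *If (3) holds, $\beta_r$ is globally optimal among continuation strategies, and every optimal one wins the same auctions a.s. This is the case for every $G$ when $\Gamma$ is non-decreasing on $[0,r]$.*

*Suppose in addition that $F$ is strictly increasing on $[0,r]$.*

(ii) *If (3) fails, $\beta_r$ is a uniform limit of strictly better increasing continuation strategies, which on $[0,r]$ are smooth functions of $F(x)$.*

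(iii) *$\beta_r$ is optimal among continuation strategies for every $G$ if and only if $\Gamma$ is non-decreasing on $[0,r]$.*

**Sketch of proof.** Condition (3) says that $w=\varphi_r\circ y$ can be used in Lemma 3, where thresholding gives equality. When (3) fails at $t_0$, the bidder gains by moving some spending from competing bids near $t_0$ to lower ones. The full proof is in Appendix A.

**Remark.** If $F$ has density $f$ and virtual value $\psi_F$, then $\Gamma'=-f\psi_F$. The hypothesis $\psi_F\le0$ of Nedelec et al. (2019) is thus exactly the condition for optimality against all competitions at once.

### 3.2 The best of all strategies

Let $\sigma(z)=\mathbb P(X\ge z)$ for $z>0$, and set $\sigma(0)=+\infty$. Consider the system
$$(um)'=\min\{m,\ y\,\sigma(y\omega)\},\qquad(u\omega)'=\max\Big\{\omega,\ \frac{v(m/y)}{y}\Big\},\qquad\omega(1)=1.\tag{4}$$
A *solution* is a pair of bounded, locally absolutely continuous functions $m>0$ and $\omega\ge0$ on $(0,1]$ that satisfy the terminal condition and satisfy the two equations a.e. The equations force $m$ to be non-increasing and $\omega$ to be non-decreasing, so both extend continuously to $0$.

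**Theorem 2.** *Let $F$ be any distribution with finite mean. Let $G$ be atomless, with $\mathbb P(X>Y)>0$. Then (4) has a solution, and every solution has the following properties.*

(i) *The bid*
$$B^*=\max\{b\ge0:\ bQ\le m(G(b)),\ \ b\,\omega(G(b))\le X\},$$
*with reserve $\rho=m(0)$, is a best response.*

(ii) *The bound (2) is tight:*
$$U^*=\min_{w\in\mathcal W}\mathbb E\big(X-Y\,w(G(Y))\big)_+,$$
*and the minimum is attained at $w=(u\omega)'$.*

(iii) *Every best response satisfies (E1)–(E3) for this $w$. If $F$ is atomless, all best responses win the same auctions a.s. and have the same expected payment.*

**Sketch of proof.** In terms of the spending curve, the problem relaxes to a concave program over the cone $R\le\bar R$. We solve discretized versions and pass to the limit in their optimality conditions, which yields (4). We then check that $B^*$ gives equality in Lemma 3. The full proof is in Appendix B.

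If $\mathbb P(X>Y)=0$, bidding zero is optimal, so this assumption costs nothing.

The proof shows that $m'\omega'=0$ a.e., so the strategy has two regimes. In the first, $m$ is stationary and the bid is $m/Q$, which is thresholding. In the second, $\omega$ is stationary and the bid is $X/\omega$. This is a proportional overbid if $\omega<1$, and it is truthful once $\omega=1$.

### 3.3 The performance of a single threshold

**Corollary 1.** *Let $G$ be as in Theorem 2. Let $F$ be atomless and strictly increasing from $0$ to $1$ on $[0,x_{\max})$, where $x_{\max}\le\infty$. Suppose that $\Gamma$ is non-decreasing up to some $r^*$ and non-increasing afterwards. Then*
$$\int_{[0,r]}\varphi_r\,dG=G(r)\tag{5}$$
*has a root $r\in[r^*,x_{\max})$, and thresholding at any such root is a best response among all strategies.*

*Proof.* Extend $\varphi_r$ by $1$ beyond $r$. It equals $v(\Gamma(r)/t)/t$ for $0<t\le r$, is continuous in $r$, and is bounded by $\mu/\Gamma(r)$. So $I(r)=\mathbb E\varphi_r(Y)$ is continuous, and $I(r^*)\le1$. As $r\to x_{\max}$, we have $\Gamma(r)\to0$ and $\varphi_r(t)\to\max(x_{\max}/t,1)$. Fatou's lemma gives $\liminf I(r)>1$. Hence $I(r)=1$ for some $r$, which is (5).

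Fix such an $r$ and let $w=\varphi_r\circ y$, so that $\int w=1$. While $y\le\beta_r(r^*)$, the function $w$ is non-decreasing, so $w\ge\bar w$. Afterwards $w\ge1$, so $\int_u^1w\ge1-u$ and $\bar w(u)\le1\le w(u)$. Thus $w\in\mathcal W$.

All bids are at least $C$, and $t\,\mathbb P(\beta_r(X)\ge t)$ is non-increasing on $[C,\infty)$. So the reserve $C$ is optimal. The bidder wins exactly when $X\ge Y\varphi_r(Y)$, which gives (E1). Since $w>0$ implies $y>C$, (E2) holds. Finally $R=\bar R=C$ where $y\le r$, and $w=\bar w=1$ elsewhere, which gives (E3). $\square$

Equation (5) is the known first-order condition for the best threshold (Calauzènes et al., 2019, Theorem 2). The new conclusion is that no other strategy does better. For $F$ and $G$ uniform on $[0,1]$, it reads $-\log(1-r)=2r$, so $r\approx0.797$ and $U^*\approx0.147$. The strategy learned by Nedelec et al. (2019) earns $0.141$.

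Without unimodality, a single threshold can fail badly.

**Proposition 1.** *For every $L\ge3$, there are atomless $F$ and $G$ with $U^*>0$ such that every admissible pair $(\beta_r(X),\rho)$ has utility at most $36\,U^*/\log L$.*

*Proof.* Put $\delta=1/L$ and $\eta=3/(10L^2)$. Let $1-F(x)=\min(1,1/x)$ on $[0,L]$. Beyond $L$, let $1-F$ interpolate linearly between its values $1/L,\eta,\eta,0$ at the points $L,2L,10L,20L$. Let $Y$ be uniform on $[1/2,1]$ with probability $\delta$, and uniform on $[2L,3L]$ otherwise.

The constant bid $1$ faces the reserve $1$ and earns $\delta(\mu-1)$. Hence $U^*\ge\delta\log L$.

Call a value *high* if it is at least $10L$; almost all other values are at most $2L$. High values contribute at most $20L\eta=6\delta$ to the value won. Also $\Gamma\le2$ everywhere, and $\Gamma\le6\delta$ beyond $2L$.

If $r\le2L$, then $t\,\mathbb P(\beta_r(X)\ge t)\le2$ for all $t$, and only high values bid above $2L$. A reserve of at most $3L$ therefore earns at most $2\delta+3L\eta=2.9\delta$. The reserve $10L$ earns $3\delta$. So $\rho>3L$, only high values win, and $U\le6\delta$.

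If $r>2L$, then $C\le6\delta$. A value below $2L$ wins only if $1-F(X)\le C/Y$, an event of probability at most $C\,\mathbb E[1/Y]\le 2.5C/L$. These values contribute at most $5C\le30\delta$, so $U\le36\delta$. $\square$

## 4 Extension to several strategic bidders

There are now $K\ge2$ bidders with independent values and independent randomization. An *equilibrium* is a profile in which each $(B_i,\rho_i)$ is a best response to $Y_i=\max_{j\ne i}B_j$. We look for equilibria with atomless bids, so that ties play no role. Deviations are unrestricted.

### 4.1 Symmetric bidders

Let all values have the same atomless cdf $F$, with finite mean. Let $x(u)$ be the right-continuous quantile function of $F^{K-1}$, and define
$$q(u)=1-u^{1/(K-1)},\qquad\pi=xq,\qquad A=\bar\pi,$$
$$m(u)=A(1)\exp\left(\int_u^1\Big(1-\frac{\pi(s)}{A(s)}\Big)_+\frac{ds}{s}\right),\qquad b=\frac{m\,x}{\max(A,\pi)}.$$

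**Theorem 3.** *The bids $B_i=b(F(X_i)^{K-1})$, with reserve $m(0)$, form an equilibrium. Up to null sets, they are the only atomless bids that form a symmetric equilibrium. The highest value wins, and each bidder's expected payment is the same as in the truthful second price auction without reserves.*

**Sketch of proof.** Symmetry and Lemma 2 give $\bar R\bar w=A$. By (E3), $\bar R$ absorbs the decreases of $A$ and $\bar w$ absorbs its increases. This determines both functions. The full proof is in Appendix C.1.

For two uniform bidders, the formula gives thresholding at $3/4$. This is the profile found by Tang and Zeng (2016) among regular bid distributions.

### 4.2 Asymmetric bidders

**Theorem 4.** *Suppose that each value $X_i$ lies in $[0,1]$ and has a bounded density that is positive on $(0,1)$. Then there is an equilibrium in which each bid is atomless and is a non-decreasing function of the value.*

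**Sketch of proof.** System (4) bounds the density of $B^*$ independently of the competition. This gives the compactness needed for a fixed point in a perturbed game, and we then remove the perturbation. The full proof is in Appendix C.2.

## 5 Conclusion

Once a strategy is described by its spending curve, the seller's optimization becomes a linear constraint and the bidder's problem has an explicit dual. This settles when thresholding is an optimal continuation and gives the best response without regularity. In the symmetric equilibrium, optimizing the reserves brings the seller no additional revenue. We have not determined whether the asymmetric equilibrium is unique. Our method also does not directly cover eager auctions, where the reserves of different bidders interact.

## Appendix A. Proof of Theorem 1

Write $\varphi=\varphi_r$. For $t\le C$ we have $\theta(t)=0$, and for $t>C$ we have $1-F(\theta(t))=C/t$. In both cases $t\varphi(t)=\theta(t)$.

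On $\{Y\ge r\}$, under any reserve in $[0,r]$, every continuation strategy wins exactly when $X\ge Y$ and then pays $Y$. If $\mathbb P(Y<r)=0$, parts (i) and (ii) are therefore immediate. Otherwise we may replace $G$ by the law of $Y$ given $Y<r$, which does not affect (3). Every continuation strategy then pays $\Pi_B(r)=C$ and satisfies the hypothesis of Lemma 1(a).

### A.1 Sufficiency

Let $w=\varphi\circ y$. If $y(u)=t$, the integral in (3) equals $u(\bar w(u)-w(u))$. So (3) gives $w\ge\bar w$ a.e., and Lemma 3 applies with $Z=\theta(Y)$. It gives the same bound for all continuation strategies.

Thresholding wins exactly when $X\ge\theta(Y)$, which is (E1). Where $w>0$ we have $y>C$, which gives (E2). Its spending curve is the constant $C$, which gives (E3). So it attains the bound.

Any other optimum satisfies (E1). Since $\mathbb P(X=Z)=0$, it wins the same auctions. If $\Gamma$ is non-decreasing on $[0,r]$, so is $\varphi$, and (3) holds. This proves (i).

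### A.2 Necessity

Now $F$ is strictly increasing, so $\varphi$ is continuous. Let $t_0<r$ be a point of the support of $G$ at which (3) fails. As $\varphi=0$ on $[0,C]$, we have $t_0>C$.

Take $\delta>0$ with $C<t_0-2\delta$ and $t_0+\delta<r$. Let $k_1$ be smooth and non-increasing, equal to $1$ on $[0,t_0-2\delta]$ and to $0$ on $[t_0-\delta,r]$. Let $k_2\geq0$ be a smooth bump supported in $[t_0-\delta,t_0+\delta]$ with $\int k_2\,dG=\int k_1\,dG$. Such a bump exists because $t_0$ is in the support. Then $k=k_1-k_2$ satisfies
$$\int k\,dG=0,\qquad k(t)G(t)\le\int_{[0,t]}k\,dG\quad(0\le t\le r).\tag{6}$$
For $t\le t_0-\delta$, the inequality holds because $k$ is non-increasing there. For larger $t$, we have $k\le0$ on $[t,r]$, so the left side is non-positive and the right side is non-negative.

As $\delta\to0$,
$$\int k\varphi\,dG=\int k\,(\varphi-\varphi(t_0))\,dG\longrightarrow\int_{[0,t_0]}(\varphi-\varphi(t_0))\,dG>0.$$
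Fix $\delta$ with $\int k\varphi\,dG>0$.

For small $\varepsilon>0$, the function $S_\varepsilon(t)=(C+\varepsilon k(t))/t$ has negative derivative on $[C+\varepsilon,r]$ and runs from $1$ to $1-F(r)$. Let the bidder bid $S_\varepsilon^{-1}(1-F(x))$ for $x\le r$ and truthfully above. These strategies tend uniformly to $\beta_r$. For $t\in[C+\varepsilon,r]$, (6) gives
$$\Pi_B(t)=C+\varepsilon\Big(k(t)G(t)-\int_{[0,t]}k\,dG\Big)\le C,$$
with equality at both endpoints. So they are continuation strategies, with reserve $C+\varepsilon$.

Let $V(s)=\int_0^sv$, which is constant on $[1,\infty]$. The value won is $\int V(S_\varepsilon(t))\,dG(t)$. For $t\le C$ the integrand does not depend on $\varepsilon$. For $t>C$ it is uniformly Lipschitz in $\varepsilon$, with derivative $k(t)v(C/t)/t=k(t)\varphi(t)$ at $0$. The value won thus has positive right derivative $\int k\varphi\,dG$, while the payment remains $C$. This proves (ii).

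Finally, if $\Gamma$ is not non-decreasing on $[0,r]$, there are $t_1<t_2<r$ with $\varphi(t_1)>\varphi(t_2)$. Condition (3) fails for any $G$, smooth or not, that puts half of its mass sufficiently near each point. Together with (i) and (ii), this proves (iii). $\square$

## Appendix B. Proof of Theorem 2

### B.1 Preliminaries

The function $V(s)=\int_0^sv$ is concave, non-decreasing and bounded by $\mu$ on $[0,\infty)$. Set $V=-\infty$ on negative numbers. For $z\ge0$, let
$$V^*(z)=\mathbb E(X-z)_+=\max_{s\ge0}\,(V(s)-zs).$$
The maximum is attained at $s$ exactly when $z$ belongs to the superdifferential $\partial V(s)$. For $z>0$, this means $\mathbb P(X>z)\le s\le\mathbb P(X\ge z)$. For $z=0$, it means $s\ge\mathbb P(X>0)$.

In this subsection, $y$ is any positive non-decreasing function. Let $\mathcal R$ be the set of bounded $R$ with $0\le R\le\bar R$ a.e., and define
$$J_y(R)=\int\big(V(R/y)-R\big),\qquad D_y(w)=\int V^*(yw).$$
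For $(R,w)\in\mathcal R\times\mathcal W$, Lemma 2 gives
$$D_y(w)-J_y(R)=\int\big[V^*(yw)+Rw-V(R/y)\big]+\int(\bar R-R)(w-\bar w).$$
Both integrands are non-negative, so $J_y(R)\le D_y(w)$.

We call $(R,w)\in\mathcal R\times\mathcal W$ a *certificate* for $y$ if equality holds. Equivalently, $yw\in\partial V(R/y)$ a.e. and (E3) holds. In that case $R$ maximizes $J_y$ over $\mathcal R$, $w$ minimizes $D_y$ over $\mathcal W$, and $Rw\le V(R/y)\le\mu$ a.e.

A certificate is *normalized* if $R$ is constant on the possibly empty interval $(0,u_0]$ where $\bar w=0$. Any certificate can be normalized by replacing $R$ on this interval by $\bar R(u_0)$. This leaves $\bar R$ unchanged beyond $u_0$, so we only need to check that $\bar R(u_0)\ge y(u)\mathbb P(X>0)$ for $u<u_0$. For a.e. $u'\in(u,u_0)$, we have $w(u')=0$, and hence $\bar R(u')\ge R(u')\ge y(u)\mathbb P(X>0)$. It remains to let $u'\to u_0$.

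**Lemma 4 (Stability).** *Let $y_N,y$ be positive and non-decreasing, with $y_N\to y$ a.e. and $\mathbb P(X>y(\xi))>0$. Let $(R_N,w_N)$ be certificates for $y_N$, with $R_N$ uniformly bounded. Then $\liminf\int R_N>0$. Every subsequence has a further subsequence that converges weakly in $L^2$ to a certificate $(R,w)$ for $y$, with $D_{y_N}(w_N)\to D_y(w)$.*

*Proof.* Choose $a\in(0,1)$ and $c$ with $y_N(a)\to y(a)<c<v(0+)$, and then $\varepsilon>0$ with $V(\varepsilon/c)>\varepsilon$. Since $\varepsilon\mathbf 1_{(0,a]}\in\mathcal R$, for large $N$ we have
$$J_{y_N}(R_N)\ge a\,(V(\varepsilon/c)-\varepsilon)>0.$$
If $\int R_N\to0$ along a subsequence, then $R_N\to0$ a.e. along a further one. Dominated convergence would give $J_{y_N}(R_N)\to0$, a contradiction.

Where $w_N>\bar w_N$, we have $R_N=\bar R_N\ge\int R_N$, so $w_N\le\mu/\int R_N$. Elsewhere $w_N=\bar w_N\le1$. So the $w_N$ are uniformly bounded for large $N$, and we can extract weak limits $R,w$. The running means converge pointwise and boundedly, so $(R,w)\in\mathcal R\times\mathcal W$.

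As $V$ and $V^*$ are bounded and uniformly continuous on $[0,\infty)$, replacing $y_N$ by $y$ changes $J_{y_N}(R_N)$ and $D_{y_N}(w_N)$ by $o(1)$. On non-negative functions, $-J_y$ and $D_y$ are convex and $L^2$-continuous, hence weakly lower semicontinuous. Therefore
$$D_y(w)\le\liminf D_{y_N}(w_N)\le\limsup J_{y_N}(R_N)\le J_y(R)\le D_y(w).\qquad\square$$

### B.2 Existence of a solution

Since $G$ is atomless, $y$ is positive and strictly increasing, and $G(y(u))=u$.

**Discretization.** Identify vectors of $\mathbb R^N$ with step functions on the cells $((k-1)/N,k/N]$. Let $y_N=y((k-\frac12)/N)$ on cell $k$, so that $y_N\to y$ a.e. Consider the polyhedral cone
$$\mathcal P=\Big\{a\in\mathbb R^N:\ a_{k+1}\le\tfrac1k(a_1+\dots+a_k)\ \text{ for }1\le k<N\Big\}.$$
Its non-negative elements belong to $\mathcal R$. On them, $J_{y_N}$ is continuous and at most $\mu-\int a$, and on the other elements it equals $-\infty$. So it has a maximizer $R_N$ over $\mathcal P$, and $\int R_N\le\mu$.

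We use Theorem 27.4 of Rockafellar (1970): if a proper concave function attains its maximum over a polyhedron that meets the relative interior of its domain, then some supergradient at the maximizer is normal to the polyhedron. It applies because positive constants lie in $\mathcal P$. Since $J_{y_N}$ is separable, we obtain a vector $w_N\ge0$ with $y_Nw_N\in\partial V(R_N/y_N)$ and
$$\int(w_N-1)(a-R_N)\le0\qquad\text{for all }a\in\mathcal P.$$

Taking $a=0$ and $a=2R_N$ gives $\int R_Nw_N=\int R_N$. Taking $a=\pm1$ then gives $\int w_N=1$. Taking $a=(1,\dots,1,-k,0,\dots,0)$, with $k$ ones, shows that entry $k+1$ of $w_N$ is at least the mean of the first $k$. Hence $w_N\in\mathcal W$ and $J_{y_N}(R_N)=D_{y_N}(w_N)$. We normalize this certificate.

**A uniform bound.** Let $\rho_N$ be the first entry of $R_N$, so that $R_N\le\rho_N$. Let $k$ be the first cell on which $w_N>0$. Normalization gives $R_N=\rho_N$ on the earlier cells. If $k>1$, then $w_N>\bar w_N$ on cell $k$, so (E3) gives $R_N=\rho_N$ there too. Thus $\rho_Nk/N\le\mu$.

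On cell $k$ the supergradient is positive, so $R_N/y_N\le1$, that is, $\rho_N\le y((k-\frac12)/N)$. Separating the cases $k\le N/2$ and $k>N/2$ gives $\rho_N\le\max(y(1/2),2\mu)$.

**The limit.** Lemma 4 now yields a certificate $(R,w)$ for $y$ with $\int R>0$. Normalize it, and put
$$m=\bar R>0,\qquad\omega=\bar w,\qquad s=m/y,\qquad z=y\omega.$$
The function $s$ is strictly decreasing, and $z$ is strictly increasing where it is positive. So for a.e. $u$, the function $v$ is continuous at $s(u)$, and $z(u)$ is either zero or not an atom of $F$. For a.e. $u$, one of two cases occurs.

- *Case $R=m$.* Then $v(s)=yw\ge z$. This implies $\sigma(z)\ge s$, trivially so if $z=0$.
- *Case $R<m$.* Then $w=\omega$ by (E3), and $\omega>0$ by normalization. So $z\in\partial V(R/y)$, which gives $\sigma(z)=R/y<s$ and, by concavity, $v(s)\le z$.

In both cases $R=\min\{m,y\sigma(z)\}$ and $w=\max\{\omega,v(s)/y\}$. Hence $(m,\omega)$ solves (4).

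### B.3 Back to the bidding strategy

Take any solution of (4). Let $R$ and $w$ be the right sides of the two equations, so that $\bar R=m$ and $\bar w=\omega$. Keep the notation $s=m/y$ and $z=y\omega$. Since $w\le\max(1,\mu/m(1))$, we have $w\in\mathcal W$.

**The initial segment.** We claim that $\omega=0$ and $m=\rho$ on $(0,G(\rho)]$. Let $u_0$ be the last zero of $\omega$, or $0$ if there is none. Since $\sigma(0)=\infty$, we have $m=\rho$ on $[0,u_0]$.

Suppose that $u_0<G(\rho)$. Then $y<m$ on some interval $(u_0,u_1)$. On it $v(s)=0$, so $\omega$ is constant. If $u_0>0$, this constant is zero, contrary to the definition of $u_0$. If $u_0=0$, then $\omega>0$, so $R\le y$ and $m=\bar R\le y$, again a contradiction. This proves the claim.

**Admissibility.** By monotonicity and continuity of $m\circ G$ and $\omega\circ G$,
$$B^*\ge t\iff tQ\le m(G(t))\ \text{ and }\ t\,\omega(G(t))\le X.\tag{7}$$
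If $G(\rho)>0$, the claim gives $B^*\ge\rho$. Otherwise $Y\ge\rho$ a.s. In both cases the reserve blocks no sale. Given $\xi=u$, the bidder thus wins exactly when $Q\le s$ and $X\ge z$. This has probability $\min\{s,\mathbb P(X\ge z)\}$.

Where $y<\rho$, she always wins and pays $\rho=R$. Where $y\ge\rho$, she pays on average $\min\{m,y\mathbb P(X\ge z)\}$. This equals $R$ if $z>0$, and also if $z=0$, since then $m=\rho\le y$. So $R$ is her spending curve. By (7), $t\,\mathbb P(B^*\ge t)\le m(G(t))$, and Lemma 1(b) shows that $(B^*,\rho)$ is admissible.

**Optimality.** Given $\xi=u$, we have $Z=\max\{z,v(s)\}$. If $X>Z$, then $Q<s$ and $X>z$, so the bidder wins. If she wins, then $X\ge Z$. This is (E1). By the claim, $w=0$ a.e. on $\{y<\rho\}$, which gives (E2). If $w>\omega$, then $v(s)>z$, so $\sigma(z)\ge s$ and $R=m$. This is (E3).

Hence $U(B^*,\rho)=\mathbb E(X-Z)_+$. With (2) and $\xi=G(Y)$, this proves (i) and (ii). Every best response must give equality in Lemma 3, so it satisfies (E1)–(E3). If $F$ is atomless, (E1) determines the auctions won, and the common utility then determines the payment. $\square$

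## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 3

**Construction.** Since $0<A\le x$, we have $(1-\pi/A)_+\le1-q=u^{1/(K-1)}$. So $\rho=m(0)$ is finite. Put $\omega=A/m$. Differentiation gives
$$R:=(um)'=m\min(1,\pi/A),\qquad w:=(u\omega)'=\max(A,\pi)/m.$$
As $\omega(1)=1$ and $w\le\mu/A(1)$, we have $w\in\mathcal W$. Condition (E3) holds, and
$$bq=R,\qquad bw=x,\qquad b=\min\{m/q,\ x/\omega\}.$$
Moreover $m\le b\le m/q$, so $b(0+)=\rho$.

**The function $b$ is strictly increasing.** It is right-continuous and can only jump upwards. Since $\pi$ is right-continuous, $m$ and $\omega$ have right derivatives everywhere on $(0,1)$.

If $m/q$ attains the minimum at $u$, then $\pi\ge A$ there, so the right derivative of $m$ is zero. If $x/\omega$ attains it, then $\pi\le A$, so the right derivative of $\omega$ is zero. A branch that is inactive at $u$ stays inactive just to its right. Since $1/q$ and $x$ increase, the lower right Dini derivative of $b$ is everywhere non-negative. Having no downward jumps, $b$ is therefore non-decreasing.

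Suppose that $b$ is constant on an open interval. There $R=bq$ has negative derivative. The non-negative function $u(m-R)$ has derivative $-uR'>0$, so $m>R$. Then $\pi<A$, so $\omega$ is constant, and so is $x=b\omega$. This is impossible because $F$ is atomless.

**Equilibrium.** If all bidders use this strategy, then $Y=b(\xi)$, where $\xi=\max_{j\ne i}F(X_j)^{K-1}$ is uniform. All bids exceed $\rho$, and the spending curve is $bq=R$.

Let $t>\rho$ and $a=G(t)$. If $a<1$, right-continuity gives $t\le b(a)$, so $t\,\mathbb P(B\ge t)=tq(a)\le R(a)\le m(a)$. If $a=1$, then $\mathbb P(B\ge t)=0$. Lemma 1(b) gives admissibility.

The variable $Z=x(\xi)$ is a.s. the highest competing value, and the highest value wins. So (E1) holds, and (E2) holds because $Y>\rho$. Each bidder is therefore best responding. Her payment is $m(1)=\int\pi=\mathbb E[Z\mathbf 1_{X\ge Z}]$, as in the truthful auction without reserves.

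**Uniqueness.** Let $(B,\rho)$ be any symmetric equilibrium with atomless $B$. We now write $y$ for the quantile function of its competition and $R$ for its spending curve. Since $\Pi_B(\rho)\ge\Pi_B(0)>0$, each bidder wins with positive probability. If $\mathbb P(X>Y)=0$, her utility is negative, whereas bidding zero gives zero. So Theorem 2 applies, and (E1)–(E3) hold for some $w\in\mathcal W$.

Suppose that $\mathbb P(B<\rho)>0$. Then $y<\rho$ on a set of positive measure, where the inequality in (1) is strict. There $w=0$ by (E2), so the bidder wins a.s. by (E1). This contradicts $\mathbb P(B<\rho)>0$. Hence $B,Y\ge\rho$ a.s. By symmetry $\mathbb P(B\ge y(u))=q(u)$, so $R=yq$.

By (E1), for a.e. $u$ the events $\{B\ge y(u)\}$ and $\{X\ge y(u)w(u)\}$ coincide a.s., and they have probability $q(u)$. Therefore $B=y(F(X)^{K-1})$ a.s. Since $F$ has at most countably many flat pieces, we also get $yw=x$ a.e. Thus $Rw=\pi$, and Lemma 2 with (E3) gives $\bar R\bar w=A$.

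Where $R=\bar R$, we have $\pi\ge A$. Where $w=\bar w$, we have $\bar R\pi/A=R\le\bar R$. Consequently
$$(u\bar R)'=\bar R\min(1,\pi/A),\qquad\bar R(1)=A(1).$$
The only solution of this linear equation is $m$. So $y=R/q=b$ a.e. $\square$

### C.2 Proof of Theorem 4

Let $\Lambda\ge1$ bound all the densities.

**Regularity of the best response.** Fix one bidder. Let $\mathcal G$ be the class of increasing homeomorphisms of $[0,1]$ that are locally Lipschitz on $(0,1]$. For $G\in\mathcal G$, take a solution of (4) and let $T$ be the cdf of $B^*$. By (7),
$$1-T=\min(a_1,a_2),\qquad a_1(t)=\frac{m(G(t))}{t},\qquad a_2(t)=1-F\big(t\,\omega(G(t))\big).$$
In particular $T(1)=1$, so $R\le\rho\le B^*\le1$. Let $c=m(1)$ be the expected payment. Since $c\le m(u)\le c/u$,
$$T(t)\le F(t)\ \text{ for }t\le c,\qquad1-T(t)\le\frac{c}{t\,G(t)}\ \text{ for }t>0.\tag{8}$$

Both $a_1$ and $a_2$ are locally Lipschitz on $(0,1]$. By (4), $(m\circ G)'=0$ a.e. on $\{a_1\le a_2\}$, so there $|a_1'|=a_1/t\le1/t$. On the open set $\{a_1>a_2\}$, we have $v(a_1)\le t\,\omega(G(t))$. So $\omega\circ G$ is locally constant there, and $|a_2'|\le\Lambda$. It follows that $T$ belongs to
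$$\mathcal T=\big\{T:(0,1]\to[0,1]\ :\ T(1)=1,\ \ 0\le T(t)-T(t')\le\Lambda\log(t/t')\ \text{ for }t'\le t\big\}.$$
This set is convex, and it is compact for locally uniform convergence.

**Uniqueness and continuity.** The function $\zeta=yw=\max\{y\omega,v(m/y)\}$ is non-decreasing and at most $1$. Since $V^*$ is strictly convex on $[0,1]$, the functional $D_y$ has only one minimizer in $\mathcal W$ with $yw\le1$. By (E1), $T\circ y=F\circ\zeta$ a.e. So $T$ is determined by $G$.

If $G_N\to G$ pointwise within $\mathcal G$, Lemma 4 and this uniqueness give $\zeta_N\to\zeta$ weakly. These functions are monotone, so the convergence holds a.e. Thus $T_N\circ y_N\to T\circ y$ a.e., and equicontinuity gives $T_N\to T$ in $\mathcal T$.

**A perturbed game.** For $\varepsilon\in(0,1)$ and $(T_j)\in\mathcal T^K$, let bidder $i$ respond to
$$G_i^\varepsilon(t)=\varepsilon t+(1-\varepsilon)\min\Big\{\frac t\varepsilon,\ \prod_{j\ne i}T_j(t)\Big\},$$
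which belongs to $\mathcal G$. This defines a continuous self-map of the compact convex set $\mathcal T^K$. By the Schauder–Tychonoff theorem, it has a fixed point $(T_i^\varepsilon)$.

Let $\varepsilon\to0$ along a sequence for which the cdfs $T_i^\varepsilon$, the reserves $\rho_i^\varepsilon$ and the payments $c_i^\varepsilon$ converge, to $T_i$, $\rho_i$ and $c_i$. The corresponding $G_i^\varepsilon$ converge on $(0,1]$ to $G_i=\prod_{j\ne i}T_j$.

**No mass escapes to zero.** If $T_i(0+)>0$, then $c_i=0$ by (8). If $c_i=0$, then $G_i(0+)>0$, since otherwise $G_i$ is atomless and Lemma 4 gives $c_i>0$. So if one $T_i$ has an atom at zero, all of them do, all $c_j$ vanish, and all $G_j(0+)$ are positive.

In that case (8) gives $T_j^\varepsilon(t)\to1$, hence $G_j^\varepsilon(t)\to1$, for all $j$ and all $t>0$. The constant bid $t$ earns $(\mathbb EX_j-t)G_j^\varepsilon(t)$. So each bidder's optimal utility tends to $\mathbb EX_j$, and her winning probability tends to $1$. But $G_j^\varepsilon\le\varepsilon+\prod_{k\ne j}T_k^\varepsilon$, so these probabilities sum to at most $1+K\varepsilon$. This contradicts $K\geq2$, and every $T_i$ is atomless.

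**The limit is an equilibrium.** Each bid $B_i^\varepsilon$ is non-decreasing in $X_i$, so it converges a.s. to $B_i=T_i^{-1}(F_i(X_i))$. The competing bids, written as quantile functions of $\xi$, also converge a.s.

All these variables lie in $[0,1]$, and $B_i$ is atomless. By dominated convergence, payments and utilities converge along any convergent sequence of reserves. Hence $(B_i,\rho_i)$ is admissible against $G_i$, and its utility is the limit of the optimal utilities against $G_i^\varepsilon$. By Lemma 4, this limit equals $\mathbb E(X_i-Y_iw(\xi))_+$ for some $w\in\mathcal W$. By (2), $(B_i,\rho_i)$ is a best response. $\square$
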